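# Contested Logistics with Binary-Encoded Time Is NEXP-Complete, Even to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contested logistics game, one player routes vehicles through a network while an adversary cuts edges. Černý et al. introduced these games and proved that finding an equilibrium is NP-hard. We show that, when the horizon and the travel times are written in binary, deciding whether the value reaches a threshold is NEXP-complete. It is NEXP-hard even to distinguish value $1$ from value below $2^{-|E|^{1-\varepsilon}}$, where $E$ is the edge set, in games with one unit of a single package type. For a single package type the exponent is optimal up to $\varepsilon$, unless PSPACE = NEXP. We also strengthen the original result for horizons written in unary. The exact problem remains NP-hard on one fixed network, with a fixed fleet and two package types. On general networks with many package types, distinguishing value $0$ from value $1$ is $\mathrm{P}^{\mathrm{NP}}$-hard.

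**Keywords:** Logistics · Zero-sum games · Computational complexity.

## 1 Introduction

Contested Logistics (CL) is a two-player zero-sum game proposed by Černý, Ling, Chakrabarti, Zhang, Farina, Kroer and Iyengar [8]. *Blue* fixes a route for each of its vehicles, called connectors, over a horizon of $T$ steps. At the same time, *Red* chooses edges to interdict. Blue then learns what was interdicted and loads its connectors so as to meet demand.

The main complexity result of [8] is that finding a Nash equilibrium (NE) is NP-hard in terms of the size of the graph, the numbers of connectors and package types, and $T$. In that reduction from 3-SAT, Red has no meaningful choice. The result leaves open how hard the game is, whether approximation helps, and how much of the difficulty is due to the adversary.

The answers depend on how time is encoded. When $T$ counts towards the input size, as in the NP-hardness result, we call the horizon *unary*. When all numbers are in binary, Blue can have doubly exponentially many plans, the growth noted in [8]. We treat both encodings. Our contributions are the following.

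- With binary horizon and travel times, the value problem is NEXP-complete. For every fixed $\varepsilon\in(0,1)$, approximating the value within a factor $2^{|E|^{1-\varepsilon}}$ is NEXP-hard, even with one unit of one package type (Theorem 1). Hence even exponential time does not suffice to find an NE, unless EXP = NEXP.
- With one package type, a $2^{|E|}$-approximation can be computed in polynomial space, and so can the exact value when Red has no budget (Proposition 1). Unless PSPACE = NEXP, the exponent above is thus nearly optimal for these games, and the adversary is essential.
- With two package types, exact hardness needs no adversary. On one fixed network with 23 connectors and unit travel times, the value problem is NEXP-complete for binary horizons and NP-complete for unary horizons (Theorem 2). So three of the four parameters in the result of [8] can be made constant.
- With a unary horizon, unit travel times and arbitrarily many package types, it is $\mathrm{P}^{\mathrm{NP}}$-hard to distinguish value $0$ from value $1$ (Theorem 3).

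The idea behind Theorem 1 is that a long route is a table indexed by time, which Blue must fix before seeing Red's move. By destroying shuttles of different speeds, Red selects the one moment at which a package can use this route. Red can therefore look up any entry of the table, as the verifier of a probabilistically checkable proof does.

## 2 Related Work

**Logistics and Routing Models.** The closest work is [8], whose model we use and whose assignment connector we reuse in Theorem 3. Černý, Iyengar and Kroer [7] prove NP-hardness for a single-vehicle variant with additive penalties. We know of no stronger published lower bound for CL games.

Without an adversary, Orlin [17] showed that periodic versions of many NP-complete problems are PSPACE-complete. Hall, Hippler and Skutella [12] proved that multicommodity flows over time are NP-hard. Austin et al. [3] encode truth assignments in the binary digits of elapsed time to prove PSPACE-hardness on temporal graphs, and our timetables also use time as an address. Theorem 2 draws on two classical ideas: two commodities can express general linear constraints [13], and the digits of a real number can store the tape of a Turing machine [14].

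**Game-Theoretic Models.** The two-stage structure of CL comes from randomized network interdiction [6], for which Matuschke [16] proved $\mathrm{P}^{\mathrm{NP}[\log]}$-hardness. For zero-sum games whose payoff matrix is given by a circuit, the exact value problem is EXP-complete [9], and additive approximation is complete for promise-$\mathrm{S}_2^p$ [10]. Pure strategies in those games have polynomial length, unlike routes over a binary horizon. NEXP-hardness is known for decentralized POMDPs, both exactly [5] and approximately [18]. Our gap comes from the characterization of NEXP by probabilistic proofs [2, 4, 11].

## 3 Contested Logistics

We recall the model of [8]. A game is played on a directed graph $G=(V,E)$ during time steps $0,\dots,T$. Some nodes are *warehouses*. Each package type $p$ has a positive unit weight and unit volume. Each warehouse $w$ has an initial supply $S(w,p)\ge0$ and a demand $D(w,p)\ge0$.

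### 3.1 Blue's Strategy Space

A connector $c$ has a starting warehouse, a weight limit, a volume limit, a set $E_c\subseteq E$ of usable edges, and a positive integer travel time $M(c,e)$ for each $e\in E_c$. A *route* is a walk in $E_c$ that leaves the starting warehouse at time $0$, never pauses, and ends by time $T$. A *logistics plan* $\lambda\in\Lambda$ consists of one route per connector.

Requiring routes to last exactly $T$ steps would not affect our results. It suffices to add a non-warehouse parking node with a unit loop, reachable from everywhere in one step, and to make the new edges too costly to interdict.

### 3.2 Red's Strategy Space

Each edge has a positive cost, and Red has a budget $B\ge0$. An *interdiction plan* $\iota\in I$ is a set of edges of total cost at most $B$. A connector that enters an edge of $\iota$ is lost with its load and takes no further part in the game.

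### 3.3 Utilities

Given $(\lambda,\iota)$, Blue chooses nonnegative real loads within the limits of the connectors. Loads change only at warehouses. For each warehouse, package type and time step, the old stock plus the arrivals equals the new stock plus the departures, and stocks are nonnegative. In particular, goods can change connectors without delay.

Let $F(w,p)$ be the stock after step $T$. The utility $u(\lambda,\iota)$ is the maximum over all loadings of

$$
\sum_{w} P(w)\,\min\Big\{U(w),\ \min_{p:\,D(w,p)>0}\frac{F(w,p)}{D(w,p)}\Big\}.
$$

The sum runs over the warehouses with some positive demand, and $P(w),U(w)\ge0$ are given. We treat the cap $U(w)$ and the final stock as the best-response programs of [8] do. The utility is the optimum of a linear program. Blue maximizes it, Red minimizes it, and $\mathrm{val}$ denotes the value in mixed strategies.

The problem **CL-Value** asks, for a game and a rational $\eta$, whether $\mathrm{val}\ge\eta$. All data are rational and written in binary unless stated otherwise, and $N$ is the input length. In our constructions $P(w)=U(w)=1$, and supplies and demands that we do not mention are zero.

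## 4 Computing the Value of Contested Logistics

We first show how to confine Red to the satisfying assignments of a formula. We then use this to make Red run a verifier.

### 4.1 Constraining Red

Let $\psi$ be a CNF with $m$ variables and at most three literals per clause. Consider a game in which $t$ is the only warehouse with demand, and a warehouse $s$ holds exactly what $t$ demands. The *guard gadget* for $\psi$ is as follows.

For each literal $\ell$, add an edge $e_\ell$ of cost $1$ between two new non-warehouse nodes. Every other edge of the game costs $m+1$, and $B=m$.

A *courier* for a list of distinct literals is a connector that starts at $s$ and can carry the whole supply of $s$. Its usable edges form one path with unit travel times, which leads from $s$ through the edges $e_\ell$ of the listed literals to $t$. We add a courier for $(z,\neg z)$ for each variable $z$. For each clause, we add a courier for the negations of its literals. Each courier's path has at most seven edges.

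For an assignment $y$, put $\iota_y=\{e_\ell:\ell\text{ is false under }y\}$. An interdiction plan is *valid* if it equals $\iota_y$ for some $y$ that satisfies $\psi$.

**Lemma 1.** *Let $T\ge7$. If all couriers are routed along their full paths, Blue obtains utility $1$ against every invalid plan. Against a valid plan, no courier reaches a warehouse after leaving $s$.*

*Proof.* If both edges of some variable are intact, its courier reaches $t$. Otherwise the budget forces Red to cut exactly one edge per variable, so the plan is some $\iota_y$ and all variable couriers are stopped. The courier of a clause then gets through exactly when $y$ falsifies that clause. ∎

### 4.2 Hardness of Approximating the Value

We use the scaled-up PCP theorem ([2, 4]; see [1, Chapter 11]). It states that every language $\mathcal L\in\mathrm{NEXP}$ has a randomized polynomial-time verifier that nonadaptively reads a constant number $\mu$ of bits from an exponentially long proof. If $x\in\mathcal L$, some proof is always accepted. Otherwise every proof is accepted with probability at most $1/2$.

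We need its standard two-prover form [11]. There are a finite alphabet $\Sigma$, a constant $\sigma\in(0,1)$, and a polynomial-time map from inputs $x$ to Boolean circuits. The circuit for $x$ sends a uniformly random string $r$ to two *questions* $q,q'\in\{0,\dots,2^n-1\}$ and a relation $R\subseteq\Sigma^2$. Two functions $f,f'$ from questions to $\Sigma$ *pass* on $r$ if $(f(q),f'(q'))\in R$. The guarantees are these.

- If $x\in\mathcal L$, some pair of functions passes on every $r$.
- If $x\notin\mathcal L$, every pair passes with probability at most $\sigma$.

To derive this form, assume that $\mu$ is a power of two and let $\Sigma=\{0,1\}^\mu$. Let $q$ be the verifier's coins, and let $q'$ be the $j$-th position it reads, for a random $j$. Put $(a,a')\in R$ when $a$ is an accepting answer and $a_j=a'_1$. The first bits of $f'$ form a proof, so $\sigma=1-1/(2\mu)$ works.

**Theorem 1.** *With the horizon and travel times in binary, CL-Value is NEXP-complete. For every fixed $\varepsilon\in(0,1)$, it is NEXP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}<2^{-|E|^{1-\varepsilon}}$. This holds for games with one package type, one unit of supply, one demand node, unit capacities, and utilities in $[0,1]$.*

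*Proof.* **Membership.** A basic solution of the linear program for the game gives Blue an optimal strategy supported on at most $|I|+1\le2^N+1$ plans. Each route has at most $T\le2^N$ edges. We guess this support, compute all its utilities against $I$ by linear programs of size $2^{O(N)}$, and solve the resulting matrix game. Restricting Blue cannot raise the value, so we may accept exactly when this matrix game has value at least $\eta$.

For hardness, fix $\mathcal L\in\mathrm{NEXP}$ and an input $x$. The game will run $k$ copies of the two-prover test, with $k$ chosen at the end.

**Red's formula.** Take $k$ disjoint copies of the circuit for $x$. Let $\psi$ have a variable for each input and gate, and clauses stating that every gate is evaluated correctly. Its satisfying assignments correspond bijectively to tuples $(r^1,\dots,r^k)$. Write $q^{2j-1},q^{2j},R^j$ for the outputs of copy $j$, and write $q^h=\sum_{i=0}^{n-1}q^h_i2^i$. Each statement "$q^h_i=b$" or "$(a,a')\in R^j$" is a literal.

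There is one package type, of unit weight and volume, and all connector limits are $1$. Warehouse $s$ supplies one unit and warehouse $t$ demands one unit. We install the guard gadget for $\psi$. All connectors other than couriers start at an empty warehouse $o$, which no edge enters.

**Shuttles.** A *shuttle* from warehouse $w$ to warehouse $w'$ is a connector with a length $d$, a period $\pi>d$, a phase $\varphi$, and possibly a *guard* literal $\ell$. It may use only the following:

- an approach path from $o$ to $w$, which has at most three edges, has no intermediate warehouse, and contains $e_\ell$ if there is a guard;
- the *forward* edge $(w,w')$, with travel time $d$;
- the *return* edge $(w',w)$, with travel time $\pi-d$.

The duration of the approach is the least integer that is at least $3$ and congruent to $\varphi$ modulo $\pi$. Against $\iota_y$, a shuttle with a false guard never reaches $w$. Any other shuttle, if run for as long as possible, leaves $w$ at every time in $[3,T-d]$ that is congruent to $\varphi$ modulo $\pi$.

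**Blocks.** Set

$$
\Delta=2^{n+1}+2n-1,\qquad T_h=4+(h-1)(\Delta+1),\qquad T=T_{2k+1}.
$$

For $h=1,\dots,2k$, block $h$ has one *lane* for each $a\in\Sigma$. A lane is a path on $2n+2$ new warehouses. Its edges are, in order, the *entry steps* $i=n-1,\dots,0$, the *answer step*, and the *exit steps* $i=0,\dots,n-1$.

Each entry or exit step $i$ is served by two shuttles, one for each $b\in\{0,1\}$. The shuttle for $b$ has guard "$q^h_i=b$", period $2^{i+2}$, and the following length and phase.

| Step | Length | Phase |
|---|---|---|
| entry $i$ | $1+b\,2^{i+1}$ | $T_h+n-1-i$ |
| exit $i$ | $1+(1-b)\,2^{i+1}$ | $T_h+n-1+i+(1+b)\,2^{i+1}$ |

All answer steps of block $h$ are served by a single connector, *prover* $h$. It can travel from $o$ to the tail of any of these steps in time $T_h+n$. It can cross each of them forward in time $1$. It can also return in time $1$ from the head of any of them to the tail of any of them. Thus, for every function $f$ from questions to $\Sigma$, it has a route that starts crossing in lane $f(q)$ at time $T_h+n+2q$, for all $q$.

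Finally, we join the blocks by shuttles of length $1$ and period $2$. They lead from $s$ to the start of every lane of block $1$, from the end of every lane to the start of every lane of the next block, and from the end of every lane of block $2k$ to $t$. Those entering block $h$ have phase $T_h-1$, and those entering $t$ have phase $T-1$. The shuttle from lane $a$ of block $2j-1$ to lane $a'$ of block $2j$ has guard "$(a,a')\in R^j$". The other joining shuttles have no guard.

**Nominal times.** Fix a valid plan. On each entry or exit step $i$ of block $h$, only the shuttle with $b=q^h_i$ can operate. We give each warehouse $w\ne o$ a *nominal time* $\theta(w)$, by starting from $\theta(s)=3$ and adding the forward travel times that remain available.

Entry step $i$ and exit step $i$ together take $2+2^{i+1}$ time steps. Every lane therefore takes $\Delta$ in total, the lanes of block $h$ start at nominal time $T_h$, and $\theta(t)=T$. In every lane of block $h$, the tails of the steps have the nominal times

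$$
\begin{aligned}
\text{entry } i:\quad &T_h+n-1-i+\textstyle\sum_{j>i}q^h_j2^{j+1},\\
\text{answer}:\quad &T_h+n+2q^h,\\
\text{exit } i:\quad &T_h+n-1+i+2^{i+1}+\textstyle\sum_{j\ge i}q^h_j2^{j+1}.
\end{aligned}
\tag{1}
$$

The terms with $j>i$ vanish modulo $2^{i+2}$. Hence the nominal time of the tail of every surviving shuttle is congruent to its phase. The joining shuttles have the same property by definition.

We now show that the value is $1$ if $x\in\mathcal L$, and at most $\sigma^k$ otherwise.

→ Suppose that $x\in\mathcal L$, and let $f,f'$ pass on every $r$. Blue runs all couriers and shuttles for as long as possible. Odd-numbered provers follow $f$, and even-numbered provers follow $f'$. By Lemma 1, this plan earns $1$ against every invalid plan.

Against a valid plan, Blue sends the package through lane $f(q^{2j-1})$ of block $2j-1$ and lane $f'(q^{2j})$ of block $2j$, for each $j$. The package leaves each warehouse at its nominal time. By (1), the required shuttle or prover departs at exactly that time. The required joining shuttles survive because $f,f'$ pass on each $r^j$. The package reaches $t$ at time $T$, so $\mathrm{val}=1$.

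← Suppose that $x\notin\mathcal L$. Red draws $r^1,\dots,r^k$ independently and uniformly, and plays the corresponding valid plan. Fix any logistics plan $\lambda$. Let $f_h(q)$ be the lane that prover $h$ starts crossing at time $T_h+n+2q$, or an arbitrary lane if its route has ended. The functions $f_h$ depend on $\lambda$ alone.

Consider an outcome with positive utility. The loading is a flow in the time-expanded network whose only source is $s$. So some chain of waits at warehouses and rides between consecutive warehouses leads from $s$ to $t$ by time $T$. Couriers provide no ride, by Lemma 1, and goods cannot reach $o$. Every ride in the chain is therefore a forward or return move of a shuttle or prover.

Define the *lateness* of the chain at a warehouse $w$ as the current time minus $\theta(w)$. Forward rides preserve lateness. Waits increase it strictly. So do return rides, which take time and decrease $\theta$. Lateness is at least $0$ when the chain first leaves $s$, since no shuttle is there before time $3$. It is at most $0$ on arrival at $t$. Hence the chain uses only forward rides, each starting at the nominal time of its tail.

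It follows that the chain stays in one lane throughout block $h$ and starts the answer step at time $T_h+n+2q^h$. That lane must be $f_h(q^h)$. The shuttle on which the chain leaves block $2j-1$ has survived, so $f_{2j-1},f_{2j}$ pass on $r^j$ for every $j$. These $k$ events are independent, and each has probability at most $\sigma$. Utilities are at most $1$, so $\lambda$ earns at most $\sigma^k$ in expectation. Thus $\mathrm{val}\le\sigma^k$.

**Size.** The game can be built in time polynomial in $k$ and $|x|$. It has $|E|\le k\nu$, where $\nu\ge1$ is polynomial in $|x|$ and independent of $k$. Choose a polynomially bounded $k$ with $k^\varepsilon\log_2(1/\sigma)>\nu$. Then

$$
k\log_2(1/\sigma)>k^{1-\varepsilon}\nu\ge|E|^{1-\varepsilon},
$$

so $\sigma^k<2^{-|E|^{1-\varepsilon}}$. ∎

Since $\mathrm{NP}\ne\mathrm{NEXP}$, CL-Value in binary encoding lies outside NP unconditionally. The theorem also applies to finding strategies, even if the algorithm has enough time to write them out.

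**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Unless EXP = NEXP, no deterministic algorithm running in time $2^{\mathrm{poly}(N)}\cdot\mathrm{poly}(T)$ lists a mixed strategy that guarantees Blue $2^{-|E|^{1-\varepsilon}}\cdot\mathrm{val}$. In particular, no such algorithm finds an NE.*

*Proof.* As $T\le2^N$, such an algorithm runs in exponential time. We can evaluate its output against every interdiction plan in exponential time as well. In the games above, the resulting guarantee exceeds $\sigma^k$ exactly when $x\in\mathcal L$. ∎

### 4.3 Approximating the Value in Polynomial Space

**Proposition 1.** *For games with one package type, the number $\bar v=\min_{\iota\in I}\max_{\lambda\in\Lambda}u(\lambda,\iota)$ is computable in polynomial space, and $\bar v/|I|\le\mathrm{val}\le\bar v$. Hence polynomial space suffices to approximate the value within a factor $2^{|E|}$, and to compute it exactly when $B=0$.*

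*Proof.* A minimizing $\iota$ holds Blue to $\bar v$. Blue secures $\bar v/|I|$ by drawing $\iota$ uniformly and playing a best response to it, because utilities are nonnegative.

With one package type, the two limits of a connector amount to a single capacity. Goods that would be lost may as well stay in a warehouse. For fixed plans, loading is then a minimum-cost flow problem in the time-expanded network. The final stock at $w$ can leave through an unbounded arc with no profit. If $w$ has demand $D(w)>0$, it can also leave through an arc of capacity $U(w)D(w)$ and unit profit $P(w)/D(w)$.

Let $Q$ be a common denominator, of polynomial length, of all these supplies and capacities. It does not depend on the plans. By integrality, some optimal flow consists of multiples of $1/Q$, each bounded by the total supply.

For a given $\iota$, a nondeterministic machine can therefore guess routes and loads one time step after another. It stores only the clock, the stocks, and the current edge, arrival time and load of each connector. By Savitch's theorem, we can test $\max_\lambda u(\lambda,\iota)\ge\eta$ in polynomial space. All utilities have a common denominator of polynomial length and are at most $\sum_wP(w)U(w)$, so binary search finds this maximum. Enumerating $I$ gives $\bar v$. ∎

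## 5 Hardness with Unit Travel Times

Theorem 1 uses long edges and a long horizon. In this section all travel times are $1$, and both theorems strengthen the result of [8] for unary horizons.

### 5.1 A Fixed Network

With two package types, a stock can hold a number with as many digits as the horizon allows. We use these digits as a tape, starting from the following problem.

**Lemma 2.** *There are an integer $g\ge2$ and a finite automaton $\mathcal A$, whose transitions are labelled by pairs $(a,b)\in\{0,\dots,g-1\}^2$ and whose states all have an outgoing transition, with the following property. Put $\beta=g^2$. Given digits $x_1,\dots,x_n\in\{0,\dots,g-1\}$ and integers $n\le K<L$, consider the question whether some walk of length $L$ from the initial state has labels $(a_t,b_t)$ satisfying*

$$
\sum_{t=1}^L b_t\,\beta^{-\max(0,\,t-K)}=\sum_{t=1}^L a_t\,\beta^{-t}+\sum_{t=1}^n x_t\,\beta^{-t}.
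\tag{2}
$$

*This question is NEXP-hard if $K,L$ are binary, and NP-hard if they are unary.*

*Proof.* Pad all sequences with zeros. Since $a_t+x_t<\beta$, the right side of (2) has no carries and is less than $1$. So (2) is equivalent to

$$
b_t=0\quad(t\le K),\qquad b_{t+K}=a_t+x_t\quad(t\ge1).
\tag{3}
$$

Fix a universal nondeterministic Turing machine with one semi-infinite tape. Deciding whether it accepts a given input within $\tau$ steps is NEXP-hard for binary $\tau$ and NP-hard for unary $\tau$. Write its configurations as nonempty words over the nonzero digits, with $g$ large enough. Write $w\vdash w'$ if $w'$ arises from $w$ by appending a blank cell and making one move.

A *piece* is a sequence of labels whose $a$-word and $b$-word form one of the pairs

$$
(0,\,0),\qquad(0w',\,w00)\ \text{ with } w\vdash w',\qquad(0^{|w|+2},\,w00)\ \text{ with } w\text{ accepting}.
$$

A move changes a configuration only locally, so the pieces form a regular set. Let $\mathcal A$ be a deterministic automaton for their concatenations, with useless states removed. Its walks spell exactly the prefixes of such concatenations, and every walk can be extended.

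Let $x=w_0$ be the initial configuration, of length $n$. Put $K=n+\tau+2$ and $L=K+(\tau+1)(K+1)$. Divide the positions after the first $K$ into *frames* $0,\dots,\tau$ of length $K+1$. For $t>K$, the second condition in (3) says two things.

- The last $b$-digit of each frame equals its first $a$-digit.
- The last $K$ $a$-digits of each frame are the first $K$ $b$-digits of the next frame. In frame $\tau$ they are all zero.

→ Let $w_0\vdash\dots\vdash w_j$ be an accepting computation with $j\le\tau$. Begin each frame $i<j$ with the piece for $w_i\vdash w_{i+1}$, and frame $j$ with the accepting piece for $w_j$. Fill all other positions with $(0,0)$. This walk satisfies (3).

← Assume (3). The first $K$ pieces are $(0,0)$, so the first $K$ $b$-digits of frame $0$ are $w_0$ followed by zeros. Suppose inductively that a piece starts at the beginning of frame $j$, and that the first $K$ $b$-digits of this frame are a configuration $w_j$ of length $n+j\le K-2$ followed by zeros.

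This piece has $b$-word $w_j00$ and first $a$-digit $0$. The last $b$-digit of the frame is then $0$, so the rest of the frame consists of pieces $(0,0)$. If $w_j$ is not accepting, the last $K$ $a$-digits of the frame are a successor $w_{j+1}$ followed by zeros. In that case $j<\tau$, and the induction continues. Hence some $w_j$ with $j\le\tau$ is accepting. ∎

**Theorem 2.** *There is a fixed network, with 23 fixed connectors, two package types, unit travel times and $B=0$, on which CL-Value is NEXP-complete for binary $T$ and NP-complete for unary $T$. Only the horizon and the binary-encoded supplies and demands vary.*

*Proof.* Membership in NEXP follows from Theorem 1. For unary $T$ and $B=0$, guessing a plan and solving its linear program gives membership in NP.

For hardness we reduce from Lemma 2. Write equation (2) as $Y=X+\xi$, naming its three sums in order. We build four accounts that earn interest at rate $\beta$. Two of them enforce $Y\le X+\xi$, and the other two enforce the reverse inequality.

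**Goods.** Type $\mathsf A$ has weight $1$ and volume $g$. Type $\mathsf B$ has weight $g$ and volume $1$. A connector of *size* $\kappa$ has both limits equal to $g\kappa$. It can carry $\alpha$ units of $\mathsf A$ and $\gamma$ units of $\mathsf B$ exactly when

$$
\alpha+\gamma/g\le\kappa\qquad\text{and}\qquad\alpha+g\gamma\le g\kappa.
\tag{4}
$$

It therefore carries at most $\kappa$ of either type, and if it carries $\kappa$ of one type, it carries none of the other. The largest size we use is $\kappa^*=2g(g+1)$. A *depot* is a warehouse that supplies $\kappa^*L$ units of each type. Time is divided into $L$ *rounds* of a constant length $\rho$, and $T=L\rho$.

**Accounts.** For a label sequence $(a_t,b_t)$, account $i$ has digits $d_{i,t}$ and a delay $K_i$:

$$
(d_{i,t},K_i)=(a_t,0),\ \ (-b_t,K),\ \ (-a_t,0),\ \ (b_t,K)\qquad\text{for } i=1,2,3,4.
$$

Account $i$ has a warehouse $H_i$ that demands one unit of $\mathsf A$. The supply of $\mathsf A$ is $2+\xi$ at $H_1$ and $2-\xi$ at $H_3$. Two connectors of size $2$ start at $H_1$ and $H_3$. Their only edges are $(H_1,H_2)$ and $(H_3,H_4)$, respectively. Every other connector starts at an empty warehouse of its own, called its *home*.

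The *master* has size $1$. It moves on a copy of $\mathcal A$ in which each transition is replaced by a path of $\rho$ edges, and its home is the initial state. If the label of a transition gives digit $d$ to account $i$, then its path contains $g+d$ new warehouses called *mailboxes* of account $i$. Each mailbox is preceded by a new depot.

Account $i$ has a *collector* of size $\kappa^*$. It moves on a cycle of $\rho$ edges that passes through its home, all mailboxes of the account, and $H_i$.

**Drains.** A *drain* of account $i$ is a connector with a size $\kappa$, a type $p$ and a delay $K'$. It has two disjoint cycles of $\rho$ edges, with positions numbered from $0$.

- The *waiting cycle* has the drain's home at position $0$. It passes a depot and then a warehouse that demands $K'\kappa$ units of $\mathsf A$.
- The *working cycle* passes $H_i$ and then a warehouse that demands $(L-K')\kappa$ units of $p$. If the drain is an *exchanger*, this cycle also passes a depot before $H_i$.

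We call the two demanding warehouses *sinks*. One further edge leads from the home to position $1$ of the working cycle. All nodes of the drain other than $H_i$ are private to it. Each account has four drains.

| Drain | Size | Type | Delay |
|---|---|---|---|
| first exchanger | $\kappa^*$ | $\mathsf A$ | $K_i$ |
| second exchanger | $\kappa^*$ | $\mathsf B$ | $K_i$ |
| first withdrawer | $\beta-1$ | $\mathsf A$ | $K_i$ |
| second withdrawer | $g$ | $\mathsf A$ | $0$ |

We choose $\rho$ large and pad all paths and cycles with non-warehouse nodes, so that the visits to an account occur at positions $2,\dots,\rho-2$ of a round in the following strict order:

1. the first exchanger at $H_i$;
2. the second exchanger at $H_i$;
3. the master at the mailboxes;
4. the collector at the mailboxes and then at $H_i$;
5. the withdrawers at $H_i$.

There are $2+1+4+16=23$ connectors, and the network depends only on $\mathcal A$. Let $\eta$ be the number of warehouses with positive demand. Then $\mathrm{val}\ge\eta$ exactly when some plan meets all demands. We show that this happens exactly when (2) has a solution.

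Put $\delta_{i,t}=\beta^{-\max(0,\,t-K_i)}$ and $\beta_{i,t}=\delta_{i,t-1}/\delta_{i,t}$. Thus $\beta_{i,t}=\beta$ for $t>K_i$, and $\beta_{i,t}=1$ otherwise.

→ Suppose that a walk satisfies (2). Define

$$
z_{i,t}=1-\sum_{t'=t+1}^{L}d_{i,t'}\,\delta_{i,t'}/\delta_{i,t}.
$$

Then $z_{i,L}=1$ and $z_{i,t}-1=\beta_{i,t}(z_{i,t-1}-1)+d_{i,t}$. By (3), $d_{i,t}=0$ for $t\le K_i$. Hence $|z_{i,t}-1|\le(g-1)/(\beta-1)<1$. Moreover, (2) gives $z_{1,0}+z_{2,0}=2+\xi$ and $z_{3,0}+z_{4,0}=2-\xi$. So by time $1$ we can place $z_{i,0}$ units of $\mathsf A$ at each $H_i$.

The master follows the walk and leaves one unit of $\mathsf A$ in each mailbox it visits. The collectors bring these units to the warehouses $H_i$. Each drain spends $K'$ rounds on its waiting cycle and the rest on its working cycle. In every round it delivers $\kappa$ units to a sink.

We check that this is feasible. Suppose that $H_i$ holds exactly $z=z_{i,t-1}\in(0,2)$ units of $\mathsf A$ before the visits of round $t$. If $t>K_i$, the exchangers act as follows.

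- The first arrives with the load $(\kappa^*-z,\ gz)$ and leaves with $(\kappa^*,0)$. Now $H_i$ holds $gz$ units of $\mathsf B$.
- The second arrives with $(g^2z,\ \kappa^*-gz)$ and leaves with $(0,\kappa^*)$. Now $H_i$ holds $\beta z$ units of $\mathsf A$.

Both arriving loads satisfy (4), because $gz(g+1)\le\kappa^*$. In every round, the collector then adds $g+d_{i,t}$ units, and the withdrawers remove $\beta_{i,t}-1+g$ units. This leaves $z_{i,t}>0$ units of $\mathsf A$. By induction the loading is feasible, and it meets all demands.

← Suppose that all demands are met. If the master stops early, extend its route with an empty load. It then determines a walk of length $L$.

Consider a drain. A visit to a sink adds at most $\kappa$ of the demanded type. So the drain spends at least $K'$ rounds on its waiting cycle and at least $L-K'$ rounds on its working cycle. It cannot return to the waiting cycle, so it waits in exactly the first $K'$ rounds. Every visit to a sink must then add exactly $\kappa$.

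Thus the drain always reaches a sink with $\kappa$ of the demanded type and nothing else. It leaves empty, as the sink never holds the other type. Consequently, in each working round it leaves $H_i$ with exactly $\kappa$ units of its type and nothing else. A withdrawer also arrives at $H_i$ empty.

Let $(\alpha,\gamma)$ be the combined contents of $H_i$, the mailboxes of account $i$, its collector and the collector's home. Let $z_{i,t}$ be the value of $\alpha+\gamma/g$ after round $t$, and let $z_{i,0}$ be its value after time $1$. Then

$$
z_{1,0}+z_{2,0}\le2+\xi,\qquad z_{3,0}+z_{4,0}\le2-\xi,\qquad z_{i,L}\ge1.
$$

The first exchanger leaves with $(\kappa^*,0)$, so by (4) its visit does not increase $\alpha+\gamma/g$. The second leaves with $(0,\kappa^*)$, so its visit does not increase $\alpha+g\gamma$. For all nonnegative contents,

$$
\alpha+\gamma/g\ \le\ \alpha+g\gamma\ \le\ \beta\,(\alpha+\gamma/g).
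$$

The two visits together therefore multiply $\alpha+\gamma/g$ by at most $\beta$. Each visit of the master to a mailbox adds at most $1$, by (4). The withdrawers remove exactly $\beta_{i,t}-1+g$. Hence

$$
z_{i,t}-1\le\beta_{i,t}\,(z_{i,t-1}-1)+d_{i,t}.
$$

Multiplying by $\delta_{i,t}$ and summing over $t$ gives

$$
0\le\delta_{i,L}\,(z_{i,L}-1)\le z_{i,0}-1+\sum_{t=1}^L d_{i,t}\,\delta_{i,t}.
$$

Adding these inequalities for accounts $1$ and $2$ yields $0\le\xi+X-Y$. For accounts $3$ and $4$ we obtain $0\le-\xi-X+Y$. So the walk satisfies (2). ∎

Red has only the empty plan in these games. The same hardness therefore applies to the value of Blue's best response against a single interdiction plan.

### 5.2 Approximation with a Short Horizon

**Theorem 3.** *It is $\mathrm{P}^{\mathrm{NP}}$-hard to distinguish $\mathrm{val}=0$ from $\mathrm{val}=1$ in games with a unary horizon, unit travel times, one demand node and arbitrarily many package types.*

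*Proof.* Krentel [15] proved that the following problem is $\mathrm{P}^{\mathrm{NP}}$-complete: does a Boolean formula have a lexicographically largest satisfying assignment that sets the last variable to $1$? Add a variable for each gate, and put the new variables at the end of the order. We obtain the same question for a 3-CNF $\Phi$ on $m$ variables and a designated index $j^*$.

Red will choose an assignment $y$, and Blue an assignment $x$. We install the guard gadget for $\Phi(y)\wedge y_{j^*}$. The *requirements* are the clauses of $\Phi(x)\wedge\neg x_{j^*}$, together with

$$
\neg y_i\ \vee\ x_i\ \vee\ \bigvee_{j<i}(x_j\wedge\neg y_j)\qquad(i=1,\dots,m).
\tag{5}
$$

Considering the first position at which $x$ and $y$ differ shows that (5) holds for all $i$ exactly when $x\ge y$ lexicographically. Each requirement is a disjunction of terms, and each term has at most one $x$-literal and at most one $y$-literal.

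Each requirement has its own package type, and its own warehouse that supplies one unit of that type. Warehouse $t$ demands one unit of every type. Warehouse $s$, which only couriers visit, supplies one unit of every type. Every connector can carry the entire supply, and $T=m+7$.

There is a warehouse for each $x$-literal. As in [8], an *assignment connector* selects $x$. It starts at an empty warehouse and crosses two lead-in edges. It then visits one of $x_i,\neg x_i$ for $i=1,\dots,m$, and ends at $t$.

Each term has a connector whose usable edges form one path of at most three edges. The path starts at the warehouse of the term's requirement, and it crosses $e_\ell$ if the term has a $y$-literal $\ell$. It ends at the warehouse of the term's $x$-literal, or at $t$ if there is none.

Stopping early never helps, so we may identify Blue's plan with $x$. Against a valid plan $\iota_y$, the type of a requirement can reach $t$ exactly when one of its terms is true. The utility is thus $1$ if $(x,y)$ meets all requirements, and $0$ otherwise. Against an invalid plan it is $1$, by Lemma 1.

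→ Suppose that the largest satisfying assignment $y^*$ of $\Phi$ has $y^*_{j^*}=1$. Then $\iota_{y^*}$ is valid. Every $x$ that satisfies $\Phi(x)\wedge\neg x_{j^*}$ is smaller than $y^*$, so the value is $0$.

← Otherwise there are two cases. If $\Phi$ is unsatisfiable, Red has no valid plan. If it is satisfiable, Blue plays its largest satisfying assignment, which meets all requirements against every valid plan. In both cases the value is $1$. ∎

With a unary horizon, plans have polynomial length and utilities are computable in polynomial time. If utilities lie in $[0,1]$, the value is $1$ exactly when some logistics plan earns $1$ against every interdiction plan. This condition is in $\Sigma_2^p$. So the gap in Theorem 1 cannot be NEXP-hard for unary horizons unless $\mathrm{NEXP}=\Sigma_2^p$.

## 6 Conclusion

With time written in binary, the value problem for contested logistics is NEXP-complete, and it remains NEXP-hard under a nearly exponential approximation gap. For one package type this hardness depends on the adversary, unless PSPACE = NEXP. For two package types, exact hardness already arises on a fixed network without an adversary. Our results do not determine the exact complexity of general games with unary horizons. They also leave open whether approximation remains NEXP-hard when the horizon is binary but all travel times are $1$.
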